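\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{geometry,enumitem,booktabs}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pref}{\mathbb{P}_{\rm ref}}
\newcommand{\pref}{p_{\rm ref}}
\newcommand{\dH}{d_{\mathcal H}}
\newcommand{\dTV}{d_{\rm TV}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{An Elementary Proof of Convergence and Stability for
Curated Self-Consuming Generative Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
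Retraining a generative model on a mixture of reference data and its own
curated outputs defines a nonlinear recursion on densities. The main theorem of
\citet{zfp} states that, for an infinite candidate pool, this recursion
converges monotonically in the Hilbert projective metric $\dH$. We give a short
elementary proof: curation preserves the quantity $e^{\dH}-1$, and mixing
shrinks it by an explicit factor. The proof uses no Perron--Frobenius theory,
renewal theory or entropy inequality. It also yields a geometric rate, needs no
lower bound on the utility, and gives Lipschitz stability under reward
perturbations, uniformly in time.
\end{abstract}

\tableofcontents

%----------------------------------------------------------------------
\section{Introduction}

When users pick the best of several generated samples and their picks enter the
next training set, a generative model begins to learn from itself.
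\citet{ferbach} modeled this loop at the population level, and \citet{zfp}
extended the model to raters with heterogeneous preferences. Its parameters are
the number $K$ of candidates and the weight $\alpha$ of a fixed reference
density $\pref$.

The central case in \citet{zfp} is $K=\infty$ and $0<\alpha<1$, where their
total variation (TV) contraction argument for finite pools is unavailable. With
$Q$ denoting the utility averaged over raters, the dynamics are
\begin{equation}\label{eq:intro}
 p_{t+1}=\alpha\,\pref+(1-\alpha)\,\frac{Q\,p_t}{\E_{p_t}Q}.
\end{equation}
Their Theorem~4.15, which we call the main theorem, says that under a
nondegeneracy condition the Hilbert projective distance from $p_t$ to the fixed
point decreases to zero. Their proof passes to a positive linear operator and
uses the theorem of \citet{birkhoff} to confine the orbit to a ball. It then
bounds the decrement at each step from below in terms of
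$\operatorname{ess\,inf}Q$, and concludes from the summability of the
decrements.

\paragraph{This paper}
We split one round into a selection step $S$ and a mixing step $M$, and measure
distance by $D=e^{\dH}-1$. Selection does not change $D$. Mixing multiplies the
difference of two densities by $1-\alpha$, and a direct calculation
(Lemma~\ref{lem:mix}) turns this into a contraction of $D$. For $w_t=p_t/\pref$
and the fixed point $w_*$, the proof is then the single line
\[
 D(w_{t+1},w_*)=D(MSw_t,MSw_*)\le\theta\,D(Sw_t,Sw_*)=\theta\,D(w_t,w_*),
 \qquad \theta<1.
\]

The recursion \eqref{eq:intro} is older than its use in machine learning. The
law of $Q(X)$ for $X\sim p_t$ follows the house-of-cards model of
\citet{kingman}, with fitness $Q$ and mutation probability $\alpha$. The formula
for the fixed point and the threshold for its existence are Kingman's. His
convergence proof goes through a renewal equation (see also \citealp{dm}).
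\citet{yuan} gave a proof by stochastic comparison, and \citet{henard} gave a
treatment that builds on Yuan's work. Kingman's theorem concerns TV or weak
convergence, which does not imply convergence in $\dH$. For the continuous-time
model, \citet[Theorem~1.2]{cg} prove uniform exponential convergence of the
density ratio, by passing to a linear equation, then to a conservative one, and
applying entropy inequalities. In the retraining literature, \citet{wei} allow
preferences to evolve and obtain contraction when the reference weight is large.

Our argument also has precedents. In their stability analysis,
\citet[Claims~C.5 and~C.6]{zfp} observe that neither selection nor mixing
increases $\dH$. Lemma~\ref{lem:mix} is a quantitative form of the second
observation. That a common component forces contraction is the idea behind
Doeblin's classical condition for Markov chains. \citet{cf} contract another
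function of the Hilbert metric, $\tanh(\dH/4)$, with a factor that is less than
one only for maps of finite projective diameter. Our contribution is to see that
$e^{\dH}-1$ contracts under the nonlinear map itself, with a factor that depends
only on the fixed point. No linearization and no prior control of the orbit are
then needed.

\subsection*{Main Contributions}
\begin{itemize}[leftmargin=*,itemsep=3pt]
\item \textbf{A short proof of the main theorem.} Theorem~\ref{thm:main}
contains Theorem~4.15 of \citet{zfp}, with fewer hypotheses and a geometric
rate. Its proof, including the construction of the fixed point, is
Appendix~\ref{app:main}.
\item \textbf{Stability from the same inequality.} Theorem~\ref{thm:stable} is a
quantitative form of their Theorem~5.4. Lemma~\ref{lem:mix} replaces the five
lemmas used there.
\item \textbf{Retraining without reference data.} A separate short argument
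proves their Theorem~4.3 for finite and infinite pools at once
(Theorem~\ref{thm:pure}).
\end{itemize}
Sections~\ref{sec:setup} and~\ref{sec:dynamics} recall the model and its update
rule. Sections~\ref{sec:conv} and~\ref{sec:stab} state the results, which
Table~\ref{tab:compare} compares with the earlier ones. The appendices contain
all proofs and use no result from the papers cited above.

\begin{table}[htbp]
\centering\small
\renewcommand{\arraystretch}{1.2}
\caption{The two analyses for $K=\infty$ and $0<\alpha<1$.}
\label{tab:compare}
\begin{tabular}{p{0.25\linewidth}p{0.37\linewidth}p{0.26\linewidth}}
\toprule
Aspect & \citet{zfp} & This paper\\
\midrule
Convergence proof & Birkhoff's theorem, orbit bound, decrement estimate,
summability & Lemma~\ref{lem:mix}\\
$\operatorname{ess\,inf}Q>0$ & assumed & not needed\\
Rate & none stated & geometric\\
Perturbation of size $\eta$ & $o(1)$ in TV, under an extra assumption &
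$O(\eta)$ in $\dH$ and TV\\
\bottomrule
\end{tabular}
\end{table}

%----------------------------------------------------------------------
\section{Model Setup}\label{sec:setup}

We use the model of \citet{zfp}. Fix a $\sigma$-finite measure space
$(\mathcal X,\mathcal B,\pi)$, probability densities $p_0$ and $\pref$, a
measurable reward $r:\mathcal X\to\mathbb R$, and a measurable real random field
$\varepsilon$ that represents the taste of a random rater. The noise is
\emph{stationary} if the law of $\varepsilon(x)$ is the same for all $x$. This
is not assumed unless stated. Put
\[
 Y(x)=e^{r(x)+\varepsilon(x)},\qquad Q(x)=\E\,Y(x)>0 .
\]

\paragraph{One round of retraining}
Given a density $p$, draw candidates $X_1,\dots,X_K\sim p$ and copies
$\varepsilon_1,\dots,\varepsilon_K$ of $\varepsilon$, all independent of each
other and of $\varepsilon$. The curator keeps $X_k$ with probability
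proportional to $Y_k=e^{r(X_k)+\varepsilon_k(X_k)}$. By symmetry among the
candidates, the retained sample has density $pH_p^K$, where
\begin{equation}\label{eq:H}
 H_p^K(x)=\E\left[\frac{K\,Y(x)}{Y(x)+Y_1+\dots+Y_{K-1}}\right].
\end{equation}
For an infinite pool, $H_p^\infty$ is defined as $\lim_{K\to\infty}H_p^K$. The
next model maximizes the log-likelihood of the mixed data over all densities:
\begin{equation}\label{eq:objective}
 p_{t+1}=\operatorname*{arg\,max}_p\int\psi_t\log p\,d\pi,
 \qquad \psi_t=\alpha\,\pref+(1-\alpha)\,p_tH_{p_t}^K .
\end{equation}
Regimes (i) and (ii) have $\alpha=0$, with $2\le K<\infty$ and $K=\infty$
respectively. Regimes (iii) and (iv) are their counterparts with $0<\alpha<1$.

\subsection{Notations}
The measures with densities $p_0$ and $\pref$ are $\mathbb P_0$ and $\Pref$. We
write $\dTV$ for half the $L^1$ distance and $\KL$ for the Kullback--Leibler
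divergence. In Regime (iv), the letters $f,g,w$ denote probability densities
with respect to $\Pref$. Inequalities between them hold $\Pref$-almost surely,
and $\ip{f}{Q}=\int fQ\,d\Pref$.

%----------------------------------------------------------------------
\section{Population-Level Retraining Dynamics}\label{sec:dynamics}

\begin{assumption}[Bounded utility]\label{a:Q}
There is a constant $Q_*<\infty$ with $Q\le Q_*$ on $\mathcal X$.
\end{assumption}

This bound is part of the third retraining assumption of \citet{zfp}. There
$Q_*$ is also the $\mathbb P_0$-essential supremum of $Q$, which we do not need.
The next lemma is their update rule. We reprove it only to keep the passage from
the model to the recursion self-contained.

\begin{lemma}[Update rule]\label{lem:update}
Under Assumption~\ref{a:Q}, $H_p^\infty=Q/\E_pQ$ for every density $p$. If
moreover $p_0\log p_0$ and $\pref\log\pref$ are $\pi$-integrable, then in each
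regime the unique maximizer in \eqref{eq:objective} is $p_{t+1}=\psi_t$.
\end{lemma}

From now on we study the recursion $p_{t+1}=\psi_t$, and the entropy condition
plays no further role. In Regime (iv) this recursion is \eqref{eq:intro}.

%----------------------------------------------------------------------
\section{Convergence Analysis}\label{sec:conv}

\subsection{Convergence in Regime (iv)}

We keep two further assumptions of \citet{zfp}.

\begin{assumption}[Bounded initial ratio]\label{a:init}
There is a constant $C$ with $p_0\le C\pref$ almost everywhere.
\end{assumption}

\begin{assumption}[Nondegeneracy]\label{a:nondeg}
With the convention $1/0=\infty$,
\[
 \alpha\int\frac{d\Pref}{1-Q/Q_*}>1 .
\]
\end{assumption}

Dividing \eqref{eq:intro} by $\pref$, we see that the densities $w_t=p_t/\pref$
satisfy
\begin{equation}\label{eq:MS}
 w_{t+1}=MSw_t,\qquad\text{where}\quad
 Sf=\frac{Qf}{\ip{f}{Q}},\qquad Mf=\alpha+(1-\alpha)f .
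\end{equation}
The fixed point is the one found by \citet{kingman} and by \citet{zfp}. We
parametrize it by the number $\theta$ that will be the rate of convergence.

\begin{lemma}[Fixed point]\label{lem:fixed}
Under Assumptions~\ref{a:Q} and~\ref{a:nondeg}, exactly one density satisfies
$w_*=MSw_*$. For some $\theta\in(0,1)$ it is given by
\[
 w_*=\frac{\alpha}{1-\theta Q/Q_*},\qquad\text{so that}\qquad
 \alpha\le w_*\le\frac{\alpha}{1-\theta}.
\]
\end{lemma}

\begin{definition}[Hilbert projective metric]
For densities $f$ and $g$, let
\[
 D(f,g)=\inf\Bigl\{\frac{b-a}{a}:\ a,b>0,\ \ ag\le f\le bg\Bigr\},
 \qquad \dH(f,g)=\log\bigl(1+D(f,g)\bigr),
\]
with $\inf\emptyset=\infty$. For $f,g>0$ this is the usual formula
$\dH(f,g)=\log\frac{\operatorname{ess\,sup}(f/g)}{\operatorname{ess\,inf}(f/g)}$.
\end{definition}

\begin{lemma}[Selection preserves $D$, mixing contracts it]\label{lem:mix}
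Let $f$ and $g$ be densities. Then $D(Sf,Sg)=D(f,g)$. If $Mg\le B$ for a
constant $B$, then
\[
 D(Mf,Mg)\le\Bigl(1-\frac{\alpha}{B}\Bigr)D(f,g).
\]
\end{lemma}

Only $Mg$ has to be bounded. Taking it to be $w_*$ gives the main theorem.

\begin{theorem}[Geometric convergence in Regime (iv)]\label{thm:main}
In Regime (iv), under Assumptions~\ref{a:Q}--\ref{a:nondeg}, the distance
$\dH(w_t,w_*)$ is non-increasing in $t$, is finite for all $t\ge1$, and tends to
zero. More precisely, with $\theta$ from Lemma~\ref{lem:fixed},
\[
 \dH(w_t,w_*)\le D(w_t,w_*)\le\theta^{\,t-1}D(w_1,w_*)<\infty,\qquad t\ge1 .
\]
\end{theorem}

\begin{remark}
Theorem~4.15 of \citet{zfp} is the first sentence of Theorem~\ref{thm:main},
under additional hypotheses that include $\operatorname{ess\,inf}Q>0$. The rate
cannot be improved in general: if $Q\equiv Q_*$, then $w_*=1$, $\theta=1-\alpha$
and $w_t-1=\theta^t(w_0-1)$.
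\end{remark}

\begin{remark}[Other distances]
If $ag\le f\le bg$ with $a>0$, integration gives $a\le1\le b$, and so
$|f-g|\le(b-a)g\le\frac{b-a}{a}\,g$. Hence, whenever $D(f,g)<\infty$,
\begin{equation}\label{eq:pointwise}
 |f-g|\le D(f,g)\,g .
\end{equation}
This gives the standard bounds $2\dTV\le D$ and $\KL\le\dH$. Thus $p_t$ also
converges geometrically to $w_*\pref$ in TV and in KL divergence.
\end{remark}

\subsection{Convergence in the other regimes}

This subsection is independent of the main theorem. The following statement is
Theorem~4.3 of \citet{zfp}, which extends a theorem of \citet{ferbach}. We prove
it directly, without first analyzing the expected utility.

\begin{theorem}[Convergence in Regimes (i) and (ii)]\label{thm:pure}
Consider Regime (i) with stationary noise, or Regime (ii). Let
Assumption~\ref{a:Q} hold, suppose that $A=\{Q=Q_*\}$ has $\mathbb P_0(A)>0$,
and put $p_*=p_0\mathbf 1_A/\mathbb P_0(A)$. Then $\KL(p_*\|p_t)$ decreases to
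zero, strictly unless $p_0=p_*$, and $p_t/p_*\to1$ uniformly on
$A\cap\{p_0>0\}$.
\end{theorem}

\begin{remark}
In Regime (iii) the argument of \citet[Theorem~4.6]{zfp} is already short, and
we do not improve on it. Pools drawn from $p$ and $q$ can be coupled to differ
with probability at most $K\dTV(p,q)$. The update is therefore
$K(1-\alpha)$-Lipschitz in TV, and Banach's fixed point theorem applies when
$\alpha>1-1/K$.
\end{remark}

%----------------------------------------------------------------------
\section{Stability under Reward Perturbations}\label{sec:stab}

We return to Regime (iv). Replacing $r$ by $r+\Delta r$ replaces $Q$ by
$\widetilde Q=e^{\Delta r}Q$. Let $\widetilde S$ be the corresponding selection
map, and let $\widetilde w_{t+1}=M\widetilde S\widetilde w_t$ with
$\widetilde w_0=w_0$. By Theorem~\ref{thm:main} and \eqref{eq:pointwise}, the
unperturbed orbit satisfies
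\begin{equation}\label{eq:B}
 w_t\le B:=\frac{\alpha}{1-\theta}\bigl(1+D(w_1,w_*)\bigr),\qquad t\ge1 .
\end{equation}
Lemma~\ref{lem:mix} can therefore compare the two orbits step by step. Put
$\rho=1-\alpha/B\in(0,1)$ and $w_\infty=w_*$.

\begin{theorem}[Lipschitz stability in Regime (iv)]\label{thm:stable}
Under Assumptions~\ref{a:Q}--\ref{a:nondeg}, let $\|\Delta r\|_\infty\le\eta$,
where $\rho e^{2\eta}<1$. Then $\widetilde w_t$ converges in $L^\infty(\Pref)$
to a density $\widetilde w_\infty$, and
\[
 \sup_{t\in\mathbb N\cup\{\infty\}}D(\widetilde w_t,w_t)
 \le\frac{\rho\,(e^{2\eta}-1)}{1-\rho e^{2\eta}} .
\]
\end{theorem}

The right-hand side is $O(\eta)$ as $\eta\to0$. Since $2\dTV\le D$, this implies
Theorem~5.4 of \citet{zfp}, which says that
$\sup_t\dTV(\widetilde w_t,w_t)\to0$ as $\|\Delta r\|_\infty\to0$. That theorem
assumes nondegeneracy uniformly over a ball of perturbations. Here it is needed
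only for the unperturbed reward.

%----------------------------------------------------------------------
\section{Discussion}

In Regime (iv), the reference data make up a fraction $\alpha/w_*(x)\ge1-\theta$
of the limiting density at every point $x$. Lemma~\ref{lem:mix} shows that each
round removes at least the fraction $1-\theta$ of the error $D$. The method has
two limitations.

\begin{itemize}[leftmargin=*,itemsep=3pt]
\item \textbf{Finite pools.} For $K<\infty$ the ratio $H_p^K/H_q^K$ is generally
not constant, so selection need not preserve $D$. Our proof does not answer the
question of \citet{zfp} about convergence for $0<\alpha\le1-1/K$.
\item \textbf{Condensation.} When the inequality in Assumption~\ref{a:nondeg} is
reversed and $Q_*$ is the $\Pref$-essential supremum of $Q$, part of the mass
escapes toward the maximal utility \citep{kingman,dm}. No fixed density is then
available for comparison.
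\end{itemize}

\appendix

%----------------------------------------------------------------------
\section{Auxiliary Results for the Update Rule}

\begin{proof}[Proof of Lemma~\ref{lem:update}]
Put $c=\E_pQ=\E Y_1\in(0,Q_*]$ and $n=K-1$, and let $G_n$ be the event
$Y_1+\dots+Y_n\ge nc/2$. By the strong law of large numbers, almost surely
$\mathbf 1_{G_n}\to1$ and the integrand in \eqref{eq:H} tends to $Y(x)/c$. On
$G_n$ the integrand is at most $4Y(x)/c$, so the contribution of $G_n$ tends to
$Q(x)/c$ by dominated convergence. By Markov's inequality, the complement
contributes at most
\[
 K\,\mathbb P(G_n^c)\le(n+1)\bigl(\E e^{\lambda(c/2-Y_1)}\bigr)^n,
 \qquad\lambda>0 .
\]
The last expectation equals $1$ at $\lambda=0$ and has right derivative $-c/2$
there. It is thus less than $1$ for some $\lambda>0$, and the bound tends to
zero.

For the second claim, suppose that $p_{s+1}=\psi_s$ for all $s<t$. Each kernel
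$H_p^K$ is bounded, so the density $\psi_t$ equals $um$ with $u$ bounded and
$m=\max(p_0,\pref)$. Hence $\psi_t\log\psi_t=u\,(m\log m)+m\,(u\log u)$ is
integrable. The objective equals $\int\psi_t\log\psi_t\,d\pi-\KL(\psi_t\|p)$,
whose only maximizer is $p=\psi_t$.
\end{proof}

%----------------------------------------------------------------------
\section{Proofs for the Convergence Analysis}

\subsection{Regime (iv): the main theorem}\label{app:main}

\begin{proof}[Proof of Lemma~\ref{lem:fixed}]
The function $F(\theta)=\int\alpha\,(1-\theta Q/Q_*)^{-1}\,d\Pref$ is continuous
on $[0,1)$, and $F(0)=\alpha<1$. By monotone convergence and
Assumption~\ref{a:nondeg}, $F(1^-)>1$. So $F(\theta)=1$ for some
$\theta\in(0,1)$, and the integrand is then a density $w_*$. Integrating the
identity $w_*=\alpha+(\theta/Q_*)\,Qw_*$ gives
$\theta/Q_*=(1-\alpha)/\ip{w_*}{Q}$, so this identity says that $w_*=MSw_*$.

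Every fixed density satisfies $\alpha/w=1-(1-\alpha)Q/\ip{w}{Q}$. Any two are
therefore pointwise ordered, and they are equal because both have integral one.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mix}]
Multiplying $f$ and $g$ by $Q>0$ does not change the set of pairs $(a,b)$ with
$ag\le f\le bg$. Normalizing then multiplies $a$ and $b$ by the same constant.
Hence $D(Sf,Sg)=D(f,g)$.

Now let $Mg\le B$ and put $\kappa=1-\alpha/B$. Since $Mg$ is a density, $B\ge1$
and $0<\kappa<1$. Moreover,
\[
 (1-\alpha)g=Mg-\alpha\le\kappa\,Mg .
\]
Suppose that $ag\le f\le bg$ with $a>0$. Integration gives $a\le1\le b$. Since
$Mf-Mg=(1-\alpha)(f-g)$, we obtain
\[
 -\kappa(1-a)\,Mg\ \le\ Mf-Mg\ \le\ \kappa(b-1)\,Mg .
\]
Thus $Mf/Mg$ lies between $1-\kappa(1-a)$ and $1+\kappa(b-1)$. This interval has
length $\kappa(b-a)$, and its left endpoint is at least $a$. Therefore
\[
 D(Mf,Mg)\le\kappa\,\frac{b-a}{a},
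\]
and we take the infimum over $(a,b)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $MSw_*=w_*\le\alpha/(1-\theta)$, Lemma~\ref{lem:mix} gives, for all
$t\ge0$,
\[
 D(w_{t+1},w_*)=D(MSw_t,MSw_*)\le\theta\,D(Sw_t,Sw_*)=\theta\,D(w_t,w_*).
\]
The density $w_1=MSw_0$ is bounded because $w_0$ and $Q$ are. So $w_1$ and $w_*$
are both bounded and at least $\alpha$, and $D(w_1,w_*)<\infty$. All assertions
follow, since $\dH=\log(1+D)$ is increasing in $D$ and at most $D$.
\end{proof}

\subsection{Regimes (i) and (ii)}

\begin{proof}[Proof of Theorem~\ref{thm:pure}]
In both regimes $H_p^K(x)=\phi_p(Q(x))$. For $K=\infty$ we have
$\phi_p(y)=y/\E_pQ$. For finite $K$ and stationary noise,
\[
 \phi_p(y)=\E\left[\frac{Ky\xi_0}{y\xi_0+\sum_{k=1}^{K-1}Q(X_k)\xi_k}\right],
\]
where $X_k\sim p$, each $\xi_k$ has the law of
$e^{\varepsilon(x)}/\E e^{\varepsilon(x)}$, and all are independent. In either
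case $\phi_p(y)$ is positive and strictly increasing in $y>0$. It is also
TV-continuous in $p$, because $Q$ and the last integrand are bounded.

The recursion gives
\[
 p_t=\frac{p_0\,g_t}{Z_t},\qquad
 g_t=\prod_{s<t}\frac{\phi_{p_s}(Q)}{\phi_{p_s}(Q_*)},\qquad
 Z_t=\int g_t\,d\mathbb P_0 .
\]
Each factor equals $1$ on $A$ and lies in $(0,1)$ off $A$. So $g_t$ decreases
pointwise and $Z_t\ge\mathbb P_0(A)>0$. By dominated convergence, $p_t$
converges in TV to some density $q$. Off $A$ the factors then tend to
$\phi_q(Q)/\phi_q(Q_*)<1$, which forces $g_t\downarrow\mathbf 1_A$. Hence
$Z_t\downarrow\mathbb P_0(A)$, strictly unless $\mathbb P_0(A)=1$. On
$A\cap\{p_0>0\}$ the ratio $p_t/p_*$ is the constant $\mathbb P_0(A)/Z_t$, so
$\KL(p_*\|p_t)=\log\bigl(Z_t/\mathbb P_0(A)\bigr)$. Both claims follow.
\end{proof}

%----------------------------------------------------------------------
\section{Proof for the Stability Analysis}

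\begin{proof}[Proof of Theorem~\ref{thm:stable}]
Let $E_t=D(\widetilde w_t,w_t)$, so that $E_0=0$. If
$aw_t\le\widetilde w_t\le bw_t$, then
$ae^{-\eta}Qw_t\le\widetilde Q\widetilde w_t\le be^{\eta}Qw_t$. Hence
$1+D(\widetilde S\widetilde w_t,Sw_t)\le e^{2\eta}(1+E_t)$. By
Lemma~\ref{lem:mix} and \eqref{eq:B},
\[
 E_{t+1}\le\rho e^{2\eta}E_t+\rho\,(e^{2\eta}-1).
\]
By induction, $E_t\le\delta:=\rho(e^{2\eta}-1)/(1-\rho e^{2\eta})$ for all
finite $t$.

It remains to treat $t=\infty$. By \eqref{eq:pointwise} we have
$\alpha\le\widetilde w_t\le\widetilde B:=(1+\delta)B$ for $t\ge1$. Applying
Lemma~\ref{lem:mix} repeatedly, with $\widetilde Q$ in place of $Q$, gives
\[
 D(\widetilde w_{t+s},\widetilde w_t)
 \le(1-\alpha/\widetilde B)^{t-1}D(\widetilde w_{1+s},\widetilde w_1)
 \le(1-\alpha/\widetilde B)^{t-1}(\widetilde B/\alpha)^2,
 \qquad t\ge1,\ s\ge0 .
\]
By \eqref{eq:pointwise} again, $(\widetilde w_t)$ is Cauchy in
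$L^\infty(\Pref)$, so it converges to a density $\widetilde w_\infty$. Also
$w_t\to w_*$ in $L^\infty(\Pref)$, by Theorem~\ref{thm:main} and
\eqref{eq:pointwise}. For $t\ge1$ all these densities take values in
$[\alpha,\widetilde B]$. Thus $\widetilde w_t/w_t$ converges in
$L^\infty(\Pref)$ and stays bounded away from zero, and
$D(\widetilde w_\infty,w_*)=\lim_tE_t\le\delta$.
\end{proof}

\end{document}
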